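# Bayesian Density Estimation with a Fixed Mixture Prior: Matching Any Estimator at Every Density, up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much is lost in i.i.d. density estimation on the real line, under Hellinger or total variation loss, by using Bayes' rule with a prior that does not depend on the sample size $n$. Given countably many sequences of estimators, we prove that there is one prior on finite mixtures of the kernel $C_p\exp\{-|x|^p\}$ that competes with all of them at every density. For large $n$, an accuracy that one of the estimators reaches with probability $1/2$ from a small multiple of $n/(\log n)^2$ observations is reached by the posterior from $n$ observations, up to a constant factor and an additive term $(\log n)^{3/2}/\sqrt n$. No smoothness, tail, compactness, entropy or Kullback-Leibler condition is imposed. If an estimator satisfies an oracle inequality with exponential deviations and a suitably monotone complexity term, only a constant factor and an additive term $\sqrt{\log n/n}$ are lost. The same holds for the rates given by the mass of small balls under an arbitrary sequence of priors. In this last statement, for the Hellinger distance, no fixed prior can reduce the order of the additive term. The priors come from a variational principle and are not explicit.

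*Keywords and phrases:* Posterior contraction, Adaptation, Sample-size dependent priors, Mixtures, Oracle inequalities.

## 1. Introduction

Kruijer, Rousseau and van der Vaart [15] showed that a fixed prior on finite mixtures with a common scale adapts to the smoothness of a density, up to logarithmic factors and under conditions on its tails. They ended with three open matters. A prior depending on the sample size appeared to be indispensable once the components have their own scales. It was unclear how to adapt to Hölder densities and to all finite mixtures at once. Finally, lower bounds were lacking. These are instances of a general question: *which rates can be reached by estimators, or by priors that are changed with $n$, but not by updating a single prior?*

For particular priors much more is now known. The multivariate common-scale model is treated by Shen, Tokdar and Ghosal [24]. For independent scales, Canale and De Blasi [7] obtained a polynomially slower upper bound, and noted that a prior rescaled with $n$ and the smoothness recovers the minimax rate. Priors with partly shared scales are studied in [19] and [5]. Dependence on $n$ is still being removed one model at a time; see [20] and [21].

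General constructions go back to Ghosal, Ghosh and van der Vaart [10], with adaptive versions in [11] and [13]. They need entropy bounds and some control of likelihood ratios. Hoffmann, Rousseau and Schmidt-Hieber [12] asked for a generic construction of priors with adaptive minimax rates, and gave one that depends on $n$ and requires structural conditions on a finite sieve. Related questions for Bayes point estimators are discussed in [22]. Baraud and Birgé [2] avoid Kullback-Leibler conditions by replacing Bayes' rule with a different one. Closest in spirit to our work is Ryabko's theorem [23] that, on a finite alphabet, every predictor is matched in asymptotic average logarithmic loss by a Bayesian mixture. Good prediction does not imply that the posterior concentrates, however, as the example of Barron, Schervish and Wasserman [3] shows.

We answer the general question, up to logarithms, on the set of all densities. Our priors are supported on the set $\mathcal M$ of finite mixtures

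$$\sum_{i=1}^{K}w_i\psi_\sigma(x-\mu_i),\qquad \psi_\sigma(x)=\sigma^{-1}C_p\,e^{-|x/\sigma|^p},\tag{1}$$

where $p>0$ is arbitrary and fixed.

**Notation.** Let $\mathcal D$ be the set of Lebesgue probability densities on $\mathbb R$, with the Borel $\sigma$-field of the $L_1$-norm. The set $\mathcal M$ is dense in $\mathcal D$, and we fix a countable dense subset $\mathcal M_0\subset\mathcal M$. Put

$$h^2(f,g)=\tfrac12\int(\sqrt f-\sqrt g)^2,\qquad V(f,g)=\tfrac12\int|f-g|.$$

Throughout, $d$ is one of the metrics $h$ and $V$, chosen in advance. Thus $d\le1$ and $d^2\le V$. The distribution functions of $f$ and $g$ are $F$ and $G$. The letter $C$ denotes a sufficiently large universal constant.

Under $P_f$ the observations $X^n=(X_1,\dots,X_n)$ have the product density $f^n$. The posterior is

$$\Pi(B\mid X^n)=\int_B g^n(X^n)\,d\Pi(g)\Big/\int g^n(X^n)\,d\Pi(g),$$

with $0/0=0$. A prior is a probability measure on $\mathcal D$. We call it *fixed* to stress that it does not depend on $n$.

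**Estimators.** An estimator based on $k$ observations is a measurable function of $(X^k,U)$ with values in $\mathcal D$. Here $U$ is an independent uniform variable on $[0,1]$, which we split into independent copies when needed. In particular, a draw from the posterior under any prior $\Pi_k$ is an estimator.

In the main result nothing is assumed about the estimators or about the true density.

**Theorem 1.** *For integers $1\le a\le k$, let $T_{a,k}$ be an estimator based on $k$ observations. There is a fixed prior $\Pi$ on $\mathcal M$ such that the following holds for every $f\in\mathcal D$ and $n\ge2$, with $\delta_n=(\log n)^{3/2}/\sqrt n$.*

*(i) If $P_f(d(T_{a,k},f)\le\epsilon)\ge1/2$ for some $a\le k\le n/(C\log^2n)$, then*
$$E_f\,\Pi\big(g:d(g,f)>C(\epsilon+\delta_n)\mid X^n\big)\le n^{-2}.$$

*(ii) In all cases, $E_f\,\Pi(g:\|G-F\|_\infty>C\delta_n\mid X^n)\le n^{-2}$.*

For estimators that satisfy an oracle inequality there is no loss in sample size.

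**Theorem 2.** *Let $D_n:\mathcal D\to[1,\infty]$ be such that, for every $g$, $D_n(g)$ is nondecreasing and $D_n(g)/n$ is nonincreasing in $n$. Put*
$$\Gamma_n(f)=\inf_{g\in\mathcal D}\{nd^2(f,g)+D_n(g)\}.$$
*Suppose that for some $\kappa\ge1$ there are estimators $T_n$, based on $n$ observations, with*
$$P_f\big(nd^2(T_n,f)>\kappa(\Gamma_n(f)+t)\big)\le e^{-t},\qquad f\in\mathcal D,\ n\ge1,\ t>0.\tag{2}$$
*Then there is a fixed prior $\Pi$ on $\mathcal M$ such that, for all such $f$, $n$ and $t$,*
$$E_f\,\Pi\big(g:nd^2(g,f)>C\kappa(\Gamma_n(f)+\log n+t)\mid X^n\big)\le e^{-t}.\tag{3}$$

Rates for a sequence of priors $\Pi_n$ are usually derived from the mass of Kullback-Leibler balls, together with entropy conditions. Such rates satisfy the weaker condition (4) below. The next theorem determines the order of the cost of replacing the sequence by one prior.

**Theorem 3.** *(i) For every sequence of priors $\Pi_n$ on $\mathcal D$ there is a fixed prior $\Pi$ on $\mathcal M$ such that, for all $f\in\mathcal D$, $n\ge2$ and $\epsilon>0$, the inequality*
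$$\Pi_n(g:d(g,f)\le\epsilon)\ge e^{-n\epsilon^2}\tag{4}$$
*implies*
$$E_f\,\Pi\big(g:d(g,f)>C(\epsilon+\sqrt{\log n/n})\mid X^n\big)\le n^{-2}.$$

*(ii) There is a sequence of priors $\Pi_n$ with the following property. For every fixed prior $\Pi$ on $\mathcal D$ there is a density $f$ such that, along a subsequence of sample sizes,*
$$\Pi_n\big(g:h(g,f)\le n^{-1/2}\big)=1,\qquad E_f\,\Pi\big(g:h(g,f)\le\tfrac1{25}\sqrt{\log n/n}\mid X^n\big)\to0.$$

Part (ii) shows that part (i) is sharp for $d=h$. We do not claim that the logarithms in Theorems 1 and 2 are optimal.

Theorems 1 and 2 cannot be proved by bounding the prior mass near $f$ from below. An estimator can be uniformly accurate on infinitely many well-separated densities, and every prior gives arbitrarily small mass to a neighbourhood of some of them. Our proofs never compare the marginal likelihood with $f^n$. Instead, we specify events on which a mixture is *rejected* by the data, and show that some prior gives little posterior mass to the rejected mixtures. We also add to every mixture one light, remote component. Its location identifies the mixture. Its weight acts as a clock: as long as no observation falls near the component, the likelihood is discounted geometrically in $n$.

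These tools are developed in Section 2, and the theorems are proved in Sections 3 and 4. Section 5 contains examples, including the simultaneous adaptation asked for in [15].

## 2. Balanced priors on marked mixtures

The first lemma produces the prior. In its applications, $P$ is a multiple of a part of the marginal likelihood, and $Q$ is a multiple of the rejected part. When $Q$ does not depend on $\pi$, inequalities of this type are known for the reverse information projection; see Li [17] and Larsson, Ramdas and Ruf [16]. Here both $P$ and $Q$ depend on $\pi$, and there is no compactness.

**Lemma 1.** *Let $\Theta$ be a nonempty countable set. For $\theta\in\Theta$, let $p_\theta$ and $q_\theta$ be nonnegative measurable functions on a measure space $(\Omega,\nu)$, with integrals at most one. There is a probability vector $\pi$ on $\Theta$ such that $P=\sum\pi(\theta)p_\theta$ and $Q=\sum\pi(\theta)q_\theta$ satisfy*
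$$\int p_\theta\sqrt{Q/P}\,d\nu\le4\qquad\text{for every }\theta\in\Theta,$$
*with the conventions $0/0=0$ and $0\cdot\infty=0$.*

*Proof.* For nonnegative summable $\pi$ let $J(\pi)=\int\sqrt{PQ}\,d\nu$. This functional is homogeneous of degree one. The probability vectors form a complete metric space under the $\ell_1$-distance. On this space the Cauchy-Schwarz inequality gives $J\le1$ and $|J(\pi)-J(\pi')|\le2\|\pi-\pi'\|_1^{1/2}$.

Ekeland's variational principle [9] applies to any bounded continuous function on a complete metric space. It provides a probability vector $\pi$ with
$$J(\pi')\le J(\pi)+\tfrac12\|\pi'-\pi\|_1$$
for all probability vectors $\pi'$. Let $e_\theta$ be the unit mass at $\theta$, and take $\pi'=(\pi+\tau e_\theta)/(1+\tau)$ with $\tau>0$. Since $\|\pi'-\pi\|_1\le2\tau/(1+\tau)$, homogeneity gives
$$\int\sqrt{(P+\tau p_\theta)Q}\,d\nu\le J(\pi+\tau e_\theta)\le(1+\tau)J(\pi)+\tau\le J(\pi)+2\tau.$$
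Subtracting $J(\pi)$ and dividing by $\tau$, we find
$$\int_{\{p_\theta>0\}}\frac{p_\theta\sqrt Q}{\sqrt{P+\tau p_\theta}+\sqrt P}\,d\nu\le2.$$
Let $\tau\downarrow0$ and use monotone convergence. □

Next we construct the support of the prior. Encoding a distribution in a small part of its own mass is a device used for counterexamples in learning theory; see Ben-David, Bie, Kamath and Lechner [4].

**Lemma 2.** *Let $\mathcal L$ be a countable set of labels, and let $\gamma(\lambda)>0$ for $\lambda\in\mathcal L$. There is a countable family of indices $\theta$, each with a label $\lambda_\theta$, a mixture $f_\theta\in\mathcal M$ and a bounded interval $A_\theta$, with the following properties, where $\gamma_\theta=\gamma(\lambda_\theta)$.*

1. *The intervals $A_\theta$ are pairwise disjoint.*
2. *The function $g_\theta=e^{\gamma_\theta}f_\theta1_{A_\theta^c}$ is a probability density.*
3. *For every $\lambda$, the set $\{g_\theta:\lambda_\theta=\lambda\}$ is dense in $\mathcal D$.*

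*Proof.* Enumerate the triples $\theta=(\lambda,g,i)\in\mathcal L\times\mathcal M_0\times\mathbb N$ and treat them in turn. Let $\sigma$ be the scale of $g$. Put $A=[b,3b]$ and $s=\psi_\sigma(\cdot-2b)$. As $b\to\infty$, both $\int_Ag$ and $\int_{A^c}s$ tend to zero. For large $b$ there is therefore a $w\in(0,1)$ such that $f_\theta=wg+(1-w)s$ gives mass exactly $e^{-\gamma(\lambda)}$ to $A^c$. Moreover $w\to e^{-\gamma(\lambda)}$, so that $g_\theta\to g$ in $L_1$. Choose $b$ so large that $V(g_\theta,g)\le1/i$ and that $A_\theta=A$ lies to the right of all earlier intervals. □

We say that $\theta$ is *hit* if one of $X_1,\dots,X_n$ lies in $A_\theta$. By construction,

$$f_\theta^n\ge e^{-n\gamma_\theta}g_\theta^n,\quad\text{with equality if $\theta$ is not hit,}\qquad d^2(f_\theta,g_\theta)\le\gamma_\theta.\tag{5}$$

At most $n$ indices are hit, so these can be tested one by one. Lemma 5 in Appendix A provides, for all $s,t\in\mathcal D$, functions $z_{s,t}=-z_{t,s}$ with $|z_{s,t}|\le1$ and

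$$\int f\,e^{z_{s,t}}\le\exp\{d^2(f,s)-c_0d^2(f,t)\},\qquad f\in\mathcal D,\quad c_0=\tfrac1{256}.\tag{6}$$

**Lemma 3.** *Let $n_1+n_2\le n$ with $n_2\ge2$. Let $S$ be an estimator based on $X^{n_1}$ with values in $\mathcal M_0$, and put*
$$Z(\theta)=\sum_{i=n_1+1}^{n_1+n_2}z_{f_\theta,S}(X_i).$$
*Then $P_{f_\theta}(Z(\theta)\ge t)\le e^{-t}$ for $t>0$. Furthermore, for every $f\in\mathcal D$, with $P_f$-probability at least $1-e^{-t}$, every $\theta$ that is hit and has $Z(\theta)<t$ satisfies*
$$c_0(n_2-1)\,d^2(f_\theta,f)\le n_2d^2(S,f)+2t+\log n+1.\tag{7}$$

*Proof.* Conditioning on $(X^{n_1},U)$ and using (6) gives $E_{f_\theta}e^{Z(\theta)}\le1$. The first claim follows from Markov's inequality.

For $i\le n$, let $\theta_i$ be the index whose interval contains $X_i$, and put
$$Y_i=-Z(\theta_i)-n_2d^2(S,f)+c_0(n_2-1)d^2(f_{\theta_i},f).$$
Set $Y_i=-\infty$ if there is no such index. Given $(X^{n_1},U,X_i)$, the variable $-Z(\theta_i)$ is a sum of $n_2$ terms $z_{S,f_{\theta_i}}(X_v)$. At most one of them is fixed by the conditioning, and it is at most $1$. The others are independent and satisfy (6). Hence $E_fe^{Y_i}\le e$. It follows that $\max_iY_i\le t+\log n+1$ with probability at least $1-e^{-t}$, which gives (7). □

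**Remark 1.** Apart from positivity of the kernel, the form (1) is used only in Lemma 2. That lemma remains valid, with the same proof, for the finite mixtures whose scales are pairwise different: give $s$ a scale that does not occur in $g$. Theorems 1, 2 and 3(i) therefore also hold with a prior under which no two components share a scale.

## 3. The proof of Theorem 1

For $j\ge20$ define
$$\Lambda_j=8j^2,\qquad N_j=2^{j-2},\qquad k_j=\lfloor N_j/(4\Lambda_j)\rfloor.$$
We first merge the given estimators and reduce their probability of error.

**Lemma 4.** *There are a universal constant $C_1\ge1$ and estimators $S_j$, based on $N_j$ observations and with values in $\mathcal M_0$, with the following property. If $P_f(d(T_{a,k},f)\le\epsilon)\ge1/2$ for some $a\le k\le k_j$, then*
$$P_f\big(d(S_j,f)>C_1(\epsilon+j2^{-j/2})\big)<e^{-\Lambda_j}.$$

*Proof.* Take $2\Lambda_j$ disjoint blocks of length $k_j$ among the first $N_j/2$ observations. On each block compute all $T_{a,k}$ with $a\le k\le k_j$, using independent randomizations. Replace each result by the first element of $\mathcal M_0$ within distance $2^{-j}$. This gives at most $N_j^2$ candidates. With probability at least $1-4^{-\Lambda_j}$, one of them is within $\epsilon+2^{-j}$ of $f$.

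Select a candidate $S_j$ by applying Lemma 6 in Appendix A to the remaining $N_j/2$ observations, with all weights equal to $2\log N_j\le\Lambda_j$ and with $t=\Lambda_j+1$. Outside an event of probability at most $4^{-\Lambda_j}+e^{-\Lambda_j-1}<e^{-\Lambda_j}$, we obtain
$$\tfrac12c_0N_jd^2(S_j,f)\le N_j(\epsilon+2^{-j})^2+4\Lambda_j+3.\qquad\square$$

*Proof of Theorem 1.* The proof has four steps.

*Step 1: support and weights.* Put
$$\gamma_j=\sum_{i\ge j}\Lambda_i2^{-i},\qquad b_j=2\sum_{20\le i<j}\Lambda_i,\qquad t_j=b_j+2^{j+2}\gamma_j+\Lambda_j.$$
Then $\gamma_j\le Cj^22^{-j}$ and $t_j\le Cj^3$.

Apply Lemma 2 to the labels $(j,l)$, where $j\ge20$ and $0\le l\le j$, with $\gamma(j,l)=\gamma_j$. The label $(j,l)$ refers to sample sizes of order $2^j$ and accuracy $2^{-l}$. We keep an index $\theta$ with this label if
$$P_{g_\theta}\big(d(S_j,g_\theta)>2^{-l}\big)\le e^{-\Lambda_j}.\tag{8}$$
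Let $\Theta$ be the set of indices kept. It contains all indices with $l=0$.

Define
$$W_{j,l}(n)=\exp\{-b_j-7j(j-l)-n\gamma_j\}\le1.$$
The prior will give $\theta$ a mass proportional to $\pi(\theta)W_{j,l}(0)$, where $(j,l)$ is its label and $\pi$ is a probability vector to be chosen. By (5), an index that is not hit contributes $\pi(\theta)W_{j,l}(n)g_\theta^n$ to the unnormalized marginal likelihood.

Write $v_j(n)=W_{j,j}(n)$. Then
$$\log\frac{v_{i+1}(n)}{v_i(n)}=\Lambda_i(n2^{-i}-2).$$
Suppose that $2^j\le n<2^{j+1}$. The right side is negative for $i\ge j$, and at most $-\Lambda_{j+1}$ for $i=j+1$. It is nonnegative for $i\le j-1$, and at least $2\Lambda_{j-2}\ge\Lambda_j$ for $i=j-2$. Consequently,
$$v_i(n)\le e^{-\Lambda_j}v_j(n)\qquad\text{if }|i-j|\ge2\text{ and }2^j\le n<2^{j+1}.\tag{9}$$

*Step 2: rejection.* Consider the triples $(j,l,n)$ for which $(j,l)$ is a label and $2^{j-1}\le n<2^{j+2}$. Let $Z_j(\theta)$ be the statistic of Lemma 3 with $S=S_j$ and $n_1=n_2=N_j$. Let $\mathbb F_n$ be the empirical distribution function. An index $\theta\in\Theta$ with label $(j',l')$ is *rejected at* $(j,l,n)$ if one of the following holds:

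- (a) $\theta$ is not hit, $j'=j$ and $l'<l$;
- (b) $\theta$ is not hit, $j'=j$, $l'\ge l$ and $d(S_j,g_\theta)>2^{-l'}$;
- (c) $\theta$ is not hit, $|j'-j|\ge2$ and $2^j\le n<2^{j+1}$;
- (d) $Z_j(\theta)\ge t_j$;
- (e) $\|\mathbb F_n-F_\theta\|_\infty>\sqrt{t_j/n}$.

This defines an event $R_{j,l,n}(\theta)$ in terms of $(X^n,U)$ alone. We claim that
$$\frac{W_{j',l'}(0)}{W_{j,l}(n)}\,P_{f_\theta}\big(R_{j,l,n}(\theta)\big)\le3e^{-7j}.\tag{10}$$

Under $P_{f_\theta}$ the index $\theta$ is not hit with probability $e^{-n\gamma_{j'}}$, and given this event the sample has density $g_\theta^n$. The contribution of (a) to the left side of (10) is therefore $e^{-7j(l-l')}\le e^{-7j}$.

For the other cases we use $W_{j,l}(n)\ge e^{-7j^2}v_j(n)$. By (8) the contribution of (b) is at most $e^{7j^2-\Lambda_j}\le e^{-7j}$. By (9) the same bound holds for (c).

The event (d) has probability at most $e^{-t_j}$ by Lemma 3. The event (e) has probability at most $2e^{-2t_j}\le e^{-t_j}$, by the Dvoretzky-Kiefer-Wolfowitz inequality with Massart's constant [18]. Each of the two contributes at most $\exp\{7j^2+b_j+n\gamma_j-t_j\}\le e^{-7j}$. For given $\theta$ and $(j,l,n)$, at most one of (a)-(c) is possible. This proves (10).

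*Step 3: choice of the prior.* Let $\Omega$ be the disjoint union of copies of $\mathbb R^n\times[0,1]$, one for each triple $(j,l,n)$. On that copy let $\nu$ be $2^{-j-2}$ times Lebesgue measure, and define, for $\theta$ with label $(j',l')$,
$$p_\theta=g_\theta^n\,1\{(j',l')=(j,l)\},\qquad q_\theta=e^{6j}\,\frac{W_{j',l'}(0)}{W_{j,l}(n)}\,f_\theta^n\,1_{R_{j,l,n}(\theta)}.$$
Each label occurs with fewer than $2^{j+2}$ values of $n$. Hence $\int p_\theta\,d\nu\le1$, and by (10),
$$\int q_\theta\,d\nu\le\sum_{j\ge20}3(j+1)e^{-j}\le1.$$
Take $\pi$ from Lemma 1. This completes the definition of $\Pi$.

Let $r_{j,l,n}(X^n,U)$ be the posterior mass of the indices rejected at $(j,l,n)$. On the corresponding copy of the sample space, its numerator equals $e^{-6j}W_{j,l}(n)Q$. By (5), its denominator is at least $W_{j,l}(n)P$. Since $r_{j,l,n}\le1$, it follows that
$$r_{j,l,n}\le\sqrt{r_{j,l,n}}\le e^{-3j}\sqrt{Q/P}.$$
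Lemma 1 now gives
$$E_f\,r_{j,l,n}\le2^{j+4}e^{-3j}\le16\cdot10^{-j}\tag{11}$$
whenever $f=g_\theta$ for some $\theta\in\Theta$ with label $(j,l)$. The left side is continuous in $f$, because $V(f^n,g^n)\le nV(f,g)$. Hence (11) holds for all $f$ in the closure $\mathcal F_{j,l}$ of the set of these $g_\theta$. Note that $\mathcal F_{j,0}=\mathcal D$.

*Step 4: the indices that are not rejected.* Let $2^j\le n<2^{j+1}$. We may assume that $j$ exceeds any given universal constant, since otherwise $C\delta_n\ge1$.

For (ii), apply (11) with $l=0$. Outside an event of probability $e^{-t_j}$ we have $\|\mathbb F_n-F\|_\infty\le\sqrt{t_j/n}$. By (e), every index that is not rejected then satisfies $\|F_\theta-F\|_\infty\le2\sqrt{t_j/n}\le C\delta_n$. As $16\cdot10^{-j}+e^{-t_j}\le n^{-2}$, this proves (ii).

For (i), let $I=\{j-1,j,j+1\}$. The assumption on $k$ gives $k\le k_i$ for all $i\in I$. By Lemma 4, with $\rho=2C_1(\epsilon+j2^{-j/2})$,
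$$P_f(d(S_i,f)>\rho)<e^{-\Lambda_i},\qquad i\in I.\tag{12}$$
There is nothing to prove if $\rho\ge1$. Otherwise choose $l$ with $\rho<2^{-l}\le2\rho$; then $0\le l\le j-1$. If $d(g,f)\le2^{-l}-\rho$, we have
$$P_g(d(S_i,g)>2^{-l})\le P_f(d(S_i,f)>\rho)+N_iV(f,g).$$
The inequality (12) is strict, so every index with label $(i,l)$ for which $g_\theta$ is close enough to $f$ satisfies (8). By Lemma 2, therefore, $f\in\mathcal F_{i,l}$ for all $i\in I$.

Consider the event on which $d(S_i,f)\le\rho$ for all $i\in I$ and the conclusion of Lemma 3 holds for $Z_j$ and $t_j$. On this event let $\theta$, with label $(j',l')$, be rejected at none of the three triples $(i,l,n)$, $i\in I$.

If $\theta$ is not hit, then $j'\in I$ by (c). Applying (a) and (b) at $(j',l,n)$, we see that $l'\ge l$ and $d(S_{j'},g_\theta)\le2^{-l'}\le2\rho$. With (5) this gives $d(f_\theta,f)\le\sqrt{\gamma_{j'}}+3\rho$.

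If $\theta$ is hit, then $Z_j(\theta)<t_j$ by (d), and (7) gives
$$c_0(N_j-1)d^2(f_\theta,f)\le N_j\rho^2+2t_j+\log n+1.$$

In both cases $d(f_\theta,f)\le C(\epsilon+\delta_n)$. By (11), (12) and Lemma 3, the expectation in (i) is at most
$$\sum_{i\in I}\big(16\cdot10^{-i}+e^{-\Lambda_i}\big)+e^{-t_j}\le n^{-2}.\qquad\square$$

## 4. The proofs of Theorems 2 and 3

Under (2) we can afford weights that are exponential in the complexity, and each sample size can be given its own labels.

*Proof of Theorem 2.* After rounding $T_n$ within distance $n^{-1/2}$ and replacing $\kappa$ by $4\kappa$, we may assume that $T_n$ takes values in $\mathcal M_0$. The function $\Gamma_n$ inherits both monotonicity properties of $D_n$, and
$$\Gamma_n(g)\le2\Gamma_n(f)+2nd^2(f,g).\tag{13}$$

Apply Lemma 2 to the pairs of integers $(n,m)$ with $n\ge6$ and $3\log n\le m\le n$, taking $\gamma(n,m)=m/n$. Keep an index $\theta$ with label $(n,m)$ if $\Gamma_n(g_\theta)\le m$, and let $\Theta$ be the set of indices kept. We shall see that $\Theta$ is nonempty unless (3) is trivial. If $\theta\in\Theta$ has label $(n',m')$, then $\Gamma_{n'}(f_\theta)\le4m'$ by (5) and (13). By monotonicity,
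$$\Gamma_n(f_\theta)\le4\max(m',n\gamma_\theta)\qquad\text{for all }n.\tag{14}$$

For a label $(n,m)$, let $n_1=\lceil n/2\rceil$, $n_2=n-n_1$ and $S=T_{n_1}$, and let $Z$ be as in Lemma 3. The event $R_{n,m}(\theta)$ that an index with label $(n',m')$ is rejected at $(n,m)$ is defined as follows.

- (a) If $m'\ge5m$, the index is always rejected.
- (b) If $m'<5m$ and $n\gamma_\theta\le5m$, it is rejected when $n_1d^2(S,f_\theta)>25\kappa m$.
- (c) If $m'<5m$ and $n\gamma_\theta>5m$, it is rejected when it is not hit or $Z(\theta)\ge5m$.

In case (b) we have $\Gamma_{n_1}(f_\theta)\le20m$ by (14), so (2) bounds the $P_{f_\theta}$-probability of rejection by $e^{-5m}$. In case (c) this probability is at most $e^{-n\gamma_\theta}+e^{-5m}$. In all three cases,
$$e^{-m'}P_{f_\theta}(R_{n,m}(\theta))\le2e^{-5m}.$$

Let $\Omega$ consist of one copy of $\mathbb R^n\times[0,1]$, with Lebesgue measure, for each label $(n,m)$. On this copy put
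$$p_\theta=g_\theta^n\,1\{(n',m')=(n,m)\},\qquad q_\theta=e^{4m-m'}f_\theta^n\,1_{R_{n,m}(\theta)}.$$
Then $\int p_\theta=1$ and $\int q_\theta\le\sum_{n\ge6}\sum_{m\ge3\log n}2e^{-m}\le1$. Take $\pi$ from Lemma 1, and give $\theta$ prior mass proportional to $\pi(\theta)e^{-m'}$.

The posterior mass $r_{n,m}$ of the indices rejected at $(n,m)$ has numerator $e^{-4m}Q$. By (5), its denominator is at least $e^{-2m}P$. Hence $r_{n,m}\le e^{-m}\sqrt{Q/P}$, and
$$E_f\,r_{n,m}\le4e^{-m}\tag{15}$$
for $f=g_\theta$ whenever $\theta\in\Theta$ has label $(n,m)$. By (13) and Lemma 2, every $f$ with $2\Gamma_n(f)<m$ is a limit of such densities. Therefore (15) holds for all these $f$.

Now fix $f$, $n$ and $t$ with $\Gamma_n(f)<\infty$. Let $m$ be the smallest integer exceeding $2\Gamma_n(f)+3\log n+t+2$. If $n<6$ or $m>n$, then (3) is trivial, as $d\le1$ and $\Gamma_n\ge1$. Otherwise (15) applies.

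Outside an event of probability $e^{-m}+e^{-5m}$, we have $n_1d^2(S,f)\le2\kappa m$, and the conclusion of Lemma 3 holds with threshold $5m$. An index of type (b) that is not rejected then satisfies $n_1d^2(f_\theta,f)\le54\kappa m$. One of type (c) satisfies $c_0(n_2-1)d^2(f_\theta,f)\le2\kappa m+11m$. Since $n_1\ge n/2$ and $n_2-1\ge n/4$, we conclude that
$$E_f\,\Pi(g:nd^2(g,f)>C\kappa m\mid X^n)\le6e^{-m}\le e^{-t}.\qquad\square$$

*Proof of Theorem 3(i).* Let $\bar\Pi=\sum_n\Pi_n/(n(n+1))$. For integers $i\ge0$ and $a\ge1$, consider the densities whose closed $d$-ball of radius $2^{-i}$ has $\bar\Pi$-mass at least $e^{-a}$. Let $\mathcal S_{i,a}$ be a maximal subset of these with mutual distances exceeding $2^{1-i}$. The corresponding balls are disjoint, so $\mathcal S_{i,a}$ has at most $e^a$ elements.

Give each element of $\mathcal S_{i,a}$ the weight $\Delta=2a+i$. Then $\sum e^{-\Delta}\le\sum_{i,a}e^{-a-i}<1$. Let $D_n(g)$ be the smallest weight given to $g$, or $\infty$ if there is none. By Lemma 6, (2) holds with $\kappa=3/c_0$. Let $\Pi$ be the prior of Theorem 2.

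In (4) we may assume that $n^{-1/2}\le\epsilon\le1$. Choose $i$ with $\epsilon\le2^{-i}<2\epsilon$, and let $a=\lceil n\epsilon^2+\log(n(n+1))\rceil$. By (4) and maximality, $f$ is within $4\epsilon$ of an element of $\mathcal S_{i,a}$. Thus $\Gamma_n(f)\le C(n\epsilon^2+\log n)$. Apply (3) with $t=2\log n$. □

The lower bound rests on the fact that, within a small Hellinger ball, the posterior of a fixed prior changes slowly with $n$.

*Proof of Theorem 3(ii).* For $i\ge1$ let
$$L_i=2^{4^i},\qquad M_i=L_i^4,\qquad r_i^2=\frac{\log M_i}{16M_i}.$$
Let $\varphi_1,\varphi_2,\dots$ be the Rademacher functions on $[0,1]$. For a finite or infinite word $\alpha=(a_1,a_2,\dots)$ with $1\le a_i\le L_i$, define a density on $[0,1]$ by
$$g_\alpha=1+\sum_ir_i\varphi_{a_i}.$$
Its values lie in $[1/2,3/2]$. There are at most $L_i^2=\sqrt{M_i}$ words of length $i$. Assign distinct sample sizes $n(\alpha)\in(M_i,M_i+\sqrt{M_i}]$ to them, and let $\Pi_{n(\alpha)}$ be the point mass at $g_\alpha$. The remaining $\Pi_n$ are arbitrary.

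Given $\Pi$, we choose the letters one at a time. Suppose that a word $\alpha$ of length $i-1$ has been chosen, and drop the index $i$ from $L_i$, $M_i$ and $r_i$. Write $g_0=g_\alpha$, and write $g_a$ for the density of the word extended by $a$. For distinct $a,b\in\{1,\dots,L\}$ we have
$$r^2/6\le h^2(g_a,g_b)\le r^2/2.$$
The Hellinger balls $B_a$ of radius $r/5$ around the $g_a$ are therefore disjoint. Their union $B$ lies within distance $r$ of each $g_a$.

Let $\Pi'_n=\Pi(\cdot\cap B\mid X^n)/\Pi(B\mid X^n)$, interpreted as zero if the denominator vanishes. Then $\Pi(B_a\mid X^n)\le\Pi'_n(B_a)$. Since the balls are disjoint, there is an $a$ with $E_{g_0}\Pi'_M(B_a)\le1/L$. We take it as the next letter. As $\int g_a^2/g_0\le1+2r^2$, the Cauchy-Schwarz inequality gives
$$E_{g_a}\Pi'_M(B_a)\le e^{Mr^2}L^{-1/2}=M^{-1/16}.\tag{16}$$

Let $n$ be the sample size assigned to the extended word. Put
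$$\ell(g)=\prod_{v=M+1}^n\frac{g(X_v)}{g_a(X_v)},\qquad \eta=\int|\ell-1|\,d\Pi'_M.$$
If $\Pi'_n$ is not zero, it is the normalization of $\ell\,d\Pi'_M$. It follows that
$$\Pi'_n(B_a)\le\int_{B_a}\ell\,d\Pi'_M+\Big|1-\int\ell\,d\Pi'_M\Big|\le\Pi'_M(B_a)+2\eta.$$
The final bound is trivially true when $\Pi'_n$ is zero. For $g\in B$, the inequality $V\le\sqrt2\,h$ and the subadditivity of $h^2$ over products give
$$E_{g_a}|\ell(g)-1|\le2V(g^{n-M},g_a^{n-M})\le2\sqrt{2(n-M)}\,r\le3M^{1/4}r.$$
Since $\ell$ is independent of $X^M$, we also have $E_{g_a}\eta\le3M^{1/4}r$. Together with (16), this shows that
$$E_{g_a}\Pi(B_a\mid X^n)\le M^{-1/16}+6M^{1/4}r,\tag{17}$$
which tends to zero as $i\to\infty$.

Let $f$ be the density of the resulting infinite word. Because $M_{i+1}=M_i^4$, at step $i$ we have $\|f-g_a\|_\infty\le\sum_{v>i}r_v=o(1/n)$. Hence $h(f,g_a)=o(1/n)$ and $V(f^n,g_a^n)\to0$. In particular, the expectation in (17) tends to zero also under $P_f$. Finally, $\frac1{25}\sqrt{\log n/n}\le4r/25$, so for large $i$ the ball of this radius around $f$ is contained in $B_a$. □

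## 5. Examples of rates

**5.1. One prior for all computable estimators.** Call a sequence of estimators *computable* if it is given by one program that receives $k$, reads finitely many binary digits of $(X^k,U)$, and returns a histogram with rational breakpoints and heights. If the program returns no histogram, we use a fixed default density. There are countably many programs, so Theorem 1 applies to all of them together.

**Corollary 1.** *There is a fixed prior on finite normal mixtures with the following property. Suppose that some computable sequence of estimators satisfies $d(T_n,f)=O_{P_f}(\epsilon_n)$ at a density $f$, where $n\epsilon_n^2$ is nondecreasing and at least $\log n$. Then, for some constant $M$,*
$$\Pi(g:d(g,f)>M\epsilon_n\log n\mid X^n)\to0,\qquad P_f\text{-almost surely}.$$

*Proof.* Let $T_{a,k}$ be given by the $a$th program, and take $k=\lfloor n/(C\log^2n)\rfloor$. Then $\epsilon_k\le\epsilon_n\sqrt{n/k}=O(\epsilon_n\log n)$ and $\delta_n\le\epsilon_n\log n$. Apply Theorem 1(i), and note that the bounds $n^{-2}$ are summable. □

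The same argument converts any given sequence of priors into one fixed prior. At every density where the sequence has a posterior rate $\epsilon_n$ as in the corollary, the fixed prior has rate $\epsilon_n\log n$.

**5.2. Smooth densities and finite mixtures.** Let $r$ be the largest integer smaller than $\beta$. The $\beta$-Hölder norm on an interval is the maximum of the supremum norms of the derivatives of orders $0,\dots,r$ and the $(\beta-r)$-Hölder constant of the $r$th derivative. Let $\mathcal G(\beta,B)$ consist of the densities $g$ for which this norm of $\sqrt g$ on $[a,a+1]$ is at most $B(1+|a|)^{-1-2\beta}$, for every integer $a$.

A density belongs to such a class if its tails decrease exponentially and its logarithm has polynomially growing local $\beta$-Hölder norms. This is the setting of [15], without the monotonicity condition imposed there.

**Corollary 2.** *There is a fixed prior on $\mathcal M$ with the following property. Let either $g\in\mathcal G(\beta,B)$ for some $\beta,B>0$ and $\epsilon_n=n^{-\beta/(2\beta+1)}$, or let $g$ be a finite mixture of the kernel with arbitrary component scales and $\epsilon_n=\sqrt{\log n/n}$. Then, for a constant $M$ depending on $g$ and, in the first case, on $\beta$, for all large $n$ and every $f\in\mathcal D$,*
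$$E_f\,\Pi\big(s:h(s,f)>M(\epsilon_n+h(f,g))\mid X^n\big)\le n^{-2}.$$

*Proof.* A $\beta$-Hölder ball of radius $R$ on a unit interval has $\eta$-entropy at most a constant times $(R/\eta)^{1/\beta}$ in the supremum norm, the constant depending on $\beta$ ([25], Theorem 2.7.1). Use this on $[a,a+1]$ with $\eta=\delta/(1+|a|)$, and sum over $a$. It follows that $\mathcal G(\beta,B)$ has Hellinger $\delta$-entropy $O(\delta^{-1/\beta})$.

Define a prior $\Pi_n^{(1)}$ as follows. Draw $r+1$, $B$, $i$ and $H$ independently and uniformly from $\{1,\dots,n\}$. Form the union of those classes $\mathcal G(\beta,B)$, $r<\beta\le r+1$, in which no $1/i$-separated set has more than $e^H$ points. These classes are nested, so their union has the same property. Draw uniformly from a maximal $1/i$-separated subset of the union, or take a default density if the union is empty. For $g\in\mathcal G(\beta,B)$ and large $n$, the choice $i=\lceil1/\epsilon_n\rceil$ shows that the ball of radius $\epsilon_n$ around $g$ has mass at least $n^{-4}\exp\{-O(n\epsilon_n^2)\}$.

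Let $\Pi^{(2)}$ give positive mass to every number of components $K$ and, given $K$, have a positive continuous density for the weights, locations and scales. A mixture is locally Lipschitz in these parameters for the $L_1$-norm. The Hellinger ball of radius $n^{-1/2}$ around a given $K$-component mixture therefore has mass at least a multiple of $n^{-3K}$.

In both cases $\Pi_n=(\Pi_n^{(1)}+\Pi^{(2)})/2$ satisfies (4), with $\epsilon$ equal to $h(f,g)$ plus a multiple of $\epsilon_n$. Apply Theorem 3(i). □

Thus one prior gives the rate $n^{-\beta/(2\beta+1)}$ without a logarithmic factor, a nearly parametric rate at finite mixtures with unequal scales, and stability under Hellinger perturbations. By Remark 1, the scales under the prior may be taken all equal or all different.

**5.3. Classes of infinite entropy.** The maximum likelihood estimator of a log-concave density on $\mathbb R$ has squared Hellinger risk $O(n^{-4/5})$, uniformly over all log-concave densities [14]. By Markov's inequality and Theorem 1, a fixed prior on normal mixtures has posterior rate $n^{-2/5}(\log n)^{4/5}$ uniformly over this class, with no restriction on location or scale. The class contains infinitely many densities with disjoint supports, so no sequence of priors satisfies (4) uniformly over it with $\epsilon<1/2$.

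For an example of Theorem 2, let $\mathcal F$ be a countable class of densities for which the sets $\{g>g'\}$, $g,g'\in\mathcal F$, have Vapnik-Chervonenkis dimension at most $v$, where $v\ge1$. The minimum distance estimator satisfies (2) for $d=V$, with a universal $\kappa$, with $D_n=v$ on $\mathcal F$ and with $D_n=\infty$ elsewhere. This follows from its oracle inequality, the bound of order $\sqrt{v/n}$ on the expected uniform deviation of the empirical measure, and the bounded differences inequality; see [8]. Hence a fixed prior contracts in total variation at the rate
$$V(f,\mathcal F)+\sqrt{(v+\log n)/n},$$
uniformly over all densities $f$.

## 6. Conclusion

For i.i.d. density estimation under Hellinger or total variation loss, neither a change of prior with the sample size nor a departure from Bayes' rule can gain more than logarithmic factors over a suitable fixed prior. This holds at all densities simultaneously, for accuracies no finer than the parametric one. For the Hellinger rates described by prior mass, the worst-case cost of a fixed prior is an additive term of exact order $\sqrt{\log n/n}$.

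In particular, a common variance is not necessary for adaptation with a fixed prior. This does not contradict the possible suboptimality of specific priors, such as those with independent inverse gamma scales. Our priors make the components strongly dependent, and Lemma 1 gives no algorithm for computing them.

We do not know whether the factor $\log^2n$ in Theorem 1 can be removed. Nor do we know whether the term $\log n$ in Theorem 2 is needed under the monotonicity assumed there, since the priors in Theorem 3(ii) change rapidly with $n$.

## Appendix A: Tests and selection

The two lemmas below are versions of known results. For the Hellinger distance the statistic and the selection rule are those of $\rho$-estimation [1], which builds on the robust tests of Le Cam and Birgé; see [6]. For total variation the statistic is that of the Scheffé test [8]. Proofs are included to fix the constants.

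**Lemma 5.** *For $d=h$ and for $d=V$ there are functions $z_{s,t}=-z_{t,s}$, bounded by one in absolute value, that satisfy (6).*

*Proof.* First let $d=h$. Put
$$u=\tfrac12(\sqrt s+\sqrt t),\qquad\chi=\frac{\sqrt t-\sqrt s}{\sqrt t+\sqrt s},\qquad A=\|\sqrt f-\sqrt s\|_2,\qquad B=\|\sqrt f-\sqrt t\|_2.$$
We have $|\chi|\le1$, $\int\chi u^2=0$ and $\|\sqrt f-u\|_2\le(A+B)/2$. Hence
$$\int\chi f=\int\chi(\sqrt f-u)^2+\int(\sqrt t-\sqrt s)(\sqrt f-u)\le\frac{(A+B)^2}4+\frac{A^2-B^2}2\le\frac{5A^2}4-\frac{B^2}8.$$
Also $\|\chi\sqrt f\|_2\le\|\chi u\|_2+\|\sqrt f-u\|_2\le A+B$. Take $z_{s,t}=\chi/32$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
$$\log\int fe^{z_{s,t}}\le\frac{42A^2}{1024}-\frac{B^2}{512}\le h^2(f,s)-\frac{h^2(f,t)}{256}.$$

Next let $d=V$. Put $\chi=\frac12\operatorname{sign}(t-s)$, $D=V(s,t)$, $a=V(f,s)$ and
$$z_{s,t}=\frac D2\Big(\chi-\frac12\int\chi(s+t)\Big).$$
Under $f$ this function has mean at most $\frac D2(a-\frac D2)$, and its range has length at most $D/2$. Hoeffding's lemma gives
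$$\log\int fe^{z_{s,t}}\le\frac{Da}2-\frac{D^2}4+\frac{D^2}{32}\le\frac{a^2}2-\frac{3D^2}{32}.$$
As $D^2\ge V^2(f,t)/2-a^2$, this implies (6). □

**Lemma 6.** *Let $(s_a)$ be a countable family of densities, with weights $\Delta_a$ such that $\sum_ae^{-\Delta_a}\le1$. There is an estimator $\hat s$, based on $n$ observations and with values in the family, such that for all $f$, $a$ and $t>0$,*
$$P_f\big(c_0nd^2(\hat s,f)>2nd^2(s_a,f)+2\Delta_a+2t+1\big)\le e^{-t}.$$

*Proof.* Let $Z(a,b)=\sum_{i\le n}z_{s_a,s_b}(X_i)$ and
$$\Upsilon(a)=\Delta_a+\sup_b\{Z(a,b)-\Delta_b\}\in[0,\infty).$$
Let $\hat a$ be the first index with $\Upsilon(\hat a)\le\inf\Upsilon+1$, and put $\hat s=s_{\hat a}$. Fix $f$ and $a$, and define
$$Y=\sup_b\{Z(a,b)-\Delta_b+c_0nd^2(s_b,f)\}.$$
By (6), $E_fe^Y\le\exp\{nd^2(s_a,f)\}$. Thus $Y\le nd^2(s_a,f)+t$ with probability at least $1-e^{-t}$. Furthermore,
$$\Delta_{\hat a}+Z(\hat a,a)-\Delta_a\le\Upsilon(\hat a)\le\Upsilon(a)+1\le\Delta_a+Y+1,$$
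$$Z(a,\hat a)-\Delta_{\hat a}+c_0nd^2(\hat s,f)\le Y.$$
Adding these inequalities and using antisymmetry gives $c_0nd^2(\hat s,f)\le2Y+2\Delta_a+1$. □
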